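# Clustering With the Approximation Algorithms: Two Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-median instance has the $(c,\varepsilon)$-property of Balcan, Blum and Gupta if every clustering of cost at most $c$ times the optimum is $\varepsilon$-close to a target clustering. Their algorithm then gets $O(\varepsilon)$-close to the target for every fixed $c>1$. In experiments by Schalekamp, Yu and van Zuylen, it nevertheless lost to two older approximation algorithms: single-swap local search, and the primal-dual algorithm of Jain, Mahdian, Markakis, Saberi and Vazirani. We ask for which $c$ these two algorithms, run unchanged, are guaranteed to find the target.

We determine both thresholds exactly. For local search, whose approximation ratio is 5, the threshold is 3. For the primal-dual algorithm, whose approximation guarantee is 4, it is $(2+3\sqrt6)/4\approx2.337$. Above the threshold, the misclassification is $O(\varepsilon)$ for the first algorithm and $O(k\varepsilon)$ for the second, whatever the cluster sizes. Below it, each can misclassify a third of the points, even when the target is the only $c$-approximate clustering.

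# 1 Introduction

The $k$-median objective is usually minimized in the hope of finding some unknown correct partition of the data. Balcan, Blum and Gupta [4] studied what follows if this hope is justified, in the sense that all $c$-approximate clusterings are $\varepsilon$-close to that partition. They designed an algorithm that gets $O(\varepsilon)$-close for any fixed $c>1$, including values for which $c$-approximation is $NP$-hard.

Schalekamp, Yu and van Zuylen [14] compared this algorithm with standard methods. Two approximation algorithms came out well ahead of it in misclassification: single-swap local search [2], and the algorithm of Jain et al. [10], which we call JMMSV. Neither was designed with a target clustering in mind, and neither needs to know $c$ or $\varepsilon$.

This suggests that the older algorithms may have had the guarantee of [4] all along. A $\beta$-approximation algorithm certainly has it when $c\ge\beta$. But a solution can be expensive and still induce nearly the right partition, so much smaller values of $c$ may be enough. We call the infimum of these values the *recovery threshold* of the algorithm. In this paper we compute it for the two winners of the comparison in [14].

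## 1.1 Our contributions

Our results are as follows, where $0<\delta\le1$.

| algorithm | approximation guarantee | recovery threshold | misclassification when $c$ is $\delta$ above the threshold |
|---|---|---|---|
| local search | 5 | $3$ | $O(\varepsilon/\delta)$ |
| JMMSV | 4 | $(2+3\sqrt6)/4$ | $O((\varepsilon+\sigma)/\delta)$ |

Here $\sigma$ is the fraction of the $n$ points that lie in optimal clusters of size less than $200\varepsilon n$. In particular, $\sigma\le200k\varepsilon$.

For every $c$ below the threshold, we give arbitrarily large instances with a fixed number of clusters in which the target is the only $c$-approximate clustering. For local search, these instances have a local optimum that misclassifies half of the points. For JMMSV, more than a third of the points are misclassified, for every way of breaking ties and every outcome of the random choices.

Thus both algorithms find the target well below their approximation guarantees, but neither can replace the algorithm of [4].

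The two proofs share an outline. A constant factor approximation can miss the target only by putting two centers into one large cluster. It then has one center too few for the other points. If the algorithm values a center at $f$, then the missing center can cost as much as $2f$. The threshold turns out to be the worst ratio between the two-center cost of the large cluster plus $2f$, and its one-center cost.

## 1.2 Related Work

Ben-David [6] lists the success of commonly used algorithms among the things that a notion of clusterability should explain. Results of this type are known for variants of Lloyd's method [13] and for $k$-means++ [1].

Closest to our work is the paper of Cohen-Addad and Schwiegelshohn [8]. They show that local search with sufficiently many simultaneous swaps is an approximation scheme on the distribution-stable instances of Awasthi, Blum and Sheffet [3]. These include the instances with the $(c,\varepsilon)$-property in which all target clusters are large. They also show that multi-swap local optima are optimal on instances that are resilient to perturbing the distances by a factor greater than 3; see also Balcan and White [5]. We consider single swaps and assume nothing about cluster sizes. In this setting, we know of no earlier guarantee for either algorithm beyond the one implied by its approximation ratio.

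Better approximation ratios are now known: 1.95 by Buhai et al. [7], and any constant above $1+2/e$ according to a recent preprint [12]. They come from different algorithms, and do not bear on the two studied here.

We borrow three ideas. Rerouting points through nearest centers is standard in the analysis of local search [2, 9]. The observation that the $(c,\varepsilon)$-property and large clusters make it expensive to give up a center is from [3]. The star in our lower bound for JMMSV is the usual integrality gap example for the $k$-median linear program.

# 2 Problem Definition

## 2.1 $k$-median Problem

An instance consists of a finite metric space $(X,d)$, a set $V\subseteq X$ of $n$ points, and an integer $k\ge2$. Distinct elements may be at distance zero. For $A\subseteq V$ and a set of centers $S\subseteq X$, let $\mathrm{cost}_A(S)=\sum_{v\in A}d(v,S)$. We omit the subscript when $A=V$. The least cost of $k$ centers is $OPT$, and we may assume that $OPT>0$.

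A *clustering* is a partition of $V$ into $k$ possibly empty clusters. Its cost is obtained by serving each cluster from its best center. A set of centers induces a clustering by serving each point from a nearest center.

We fix optimal centers $O=\{o_1,\dots,o_k\}$ with induced clusters $O_1,\dots,O_k$. We write $w(v)=d(v,O)$ and $w(A)=\sum_{v\in A}w(v)$, and we let $z^+=\max\{z,0\}$.

## 2.2 Recovery Thresholds

Two clusterings *differ in $q$ points* if $q$ is the least number of points that must be moved to turn one into the other, up to renaming clusters. The *misclassification* of a clustering is the fraction of points in which it differs from the target. Throughout, $r=\varepsilon n$ is a positive integer.

**Definition 1 ($(c,\varepsilon)$-property).** *An instance has the $(c,\varepsilon)$-property if every clustering of cost at most $c\cdot OPT$ differs from the target in fewer than $r$ points.*

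Two such clusterings therefore differ in fewer than $2r$ points. For $\varepsilon=1/n$, the property says that the target is the only $c$-approximate clustering.

**Lemma 1 ([4], Lemma 3.1).** *Under the $(c,\varepsilon)$-property, all but at most $6r$ points $v$ are at distance at least $w(v)+(c-1)OPT/(2r)$ from every optimal center other than their own.*

**Definition 2 (recovery threshold).** *An algorithm recovers the target at $c$ if for every $k$ there is a constant $C$ such that its expected misclassification is at most $C\varepsilon$ on all instances with $k$ clusters and the $(c,\varepsilon)$-property. Its recovery threshold is the infimum of all such $c$.*

## 2.3 Local Search

A set of $k$ centers is a *local optimum* if replacing one center by another element of $X$ never lowers its cost. Local search may return any local optimum. Every local optimum costs at most $5\,OPT$ [2].

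## 2.4 JMMSV Algorithm

The algorithm is shown in Figure 1. It combines Algorithm 2 of [10] with the bisection and rounding of Jain and Vazirani [11]. We write $d_{\min}$ for the smallest positive distance. Any finer precision in the bisection is also allowed.

> **Greedy, with price $f$**
>
> Start with $S=\emptyset$, and let the time $t$ grow from 0.
> The *level* of $z\in X$ is $x(z)=\min\{t,d(z,S)\}$.
> Each $v\in V$ *offers* $(x(v)-d(v,z))^+$ to each $z\in X$.
> When the offers to some $z$ sum to $f$, they are *paid* and $z$ is added to $S$. Centers open one at a time, with ties broken arbitrarily.
> Stop when $x(v)=d(v,S)$ for all $v\in V$.
>
> **JMMSV**
>
> Bisect on $f$. If some run of Greedy opens exactly $k$ centers, return them.
> Otherwise, obtain prices $f^+\le f^-\le f^++d_{\min}/n$ whose runs open sets with $|S^+|>k>|S^-|$.
> Choose $N\subseteq S^+$ of size $|S^-|$ that contains a nearest center in $S^+$ for each center of $S^-$.
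> Take $S^-$ with probability $(|S^+|-k)/(|S^+|-|S^-|)$, and take $N$ otherwise.
> Add $k-|S^-|$ random centers of $S^+\setminus N$, and return the result.

Figure 1: The JMMSV algorithm for $k$-median.

The expected cost of the output is $O(OPT)$ [10, 11]. We use three facts from [10] about a run of Greedy. Let $S$ be its final set of centers, and let $\gamma_v$ be the highest level reached by $v$.

- **(G1)** The offers to any $z$ never exceed $f$. In particular, $\sum_v(d(v,S)-d(v,z))^+\le f$.
- **(G2)** The value $\gamma_v$ equals $d(v,S)$ plus the total amount paid by $v$.
- **(G3)** For all $A\subseteq V$ and $z\in X$, we have $\sum_{v\in A}\gamma_v\le f+2\sum_{v\in A}d(v,z)$.

By (G2) and (G3), every set of centers $S'$ satisfies
$$\mathrm{cost}(S)+f|S|\le2\,\mathrm{cost}(S')+f|S'|.\tag{1}$$

# 3 How an Approximate Solution Can Miss the Target

In this section the instance has the $(c,\varepsilon)$-property with $2\le c\le5$. For a parameter $K\ge10^4$, define
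$$\Delta=\frac{OPT}{2r},\qquad\rho=\frac{OPT}{Kr},$$
so that $\Delta=K\rho/2\ge5000\rho$. All constants hidden in $O(\cdot)$ are absolute.

An optimal cluster is *large* if it has at least $Kr$ points. It is *isolated* if its center is at distance at least $\Delta$ from all other optimal centers. By Lemma 1, at most $6r$ points lie in clusters that are not isolated.

Let $S$ be a set of centers. A point $v$ is *near* if $w(v)+d(v,S)<\rho$. We say that $S$ *splits* an optimal cluster if the cluster is isolated and its near points are served by at least two centers of $S$. These centers lie within distance $\rho$ of the optimal center.

Assign each center of $S$ to a nearest optimal center, its *owner*. An optimal center that owns nothing is *idle*. Suppose that $v\in O_i$ is served by $s\in S$, and that $o'$ owns $s$. Then
$$d(v,o')\le d(v,s)+d(s,o_i)\le w(v)+2d(v,S).\tag{2}$$
So any idle centers can be deleted from $O$ simultaneously, at an extra cost of at most $2\,\mathrm{cost}_{O_i}(S)$ for each deleted $o_i$.

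**Lemma 2.** *Let $S$ have at most $k$ centers and cost $\beta\cdot OPT$. If $S$ splits no large cluster, then its misclassification is $O(\beta K\varepsilon)$.*

*Proof.* At most $(1+\beta)Kr$ points are not near. Match each isolated cluster that is not split to the center serving its near points, if it has any. Distinct clusters get distinct centers, because $\rho<\Delta/2$. The optimal clustering differs from the target in fewer than $r$ points. So it remains to bound the total size of the split clusters.

Let $u$ be their number. If $u<2\beta$, their total size is at most $2\beta Kr$. Otherwise, let $q=\lfloor u/(2\beta)\rfloor\ge u/(4\beta)$. The center of a split cluster owns at least two centers, so at least $u$ optimal centers are idle. By (2), deleting the $q$ cheapest of them costs at most $2(q/u)\beta\,OPT\le OPT$. This gives a clustering of cost at most $2\,OPT$ with $q$ empty clusters.

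Now move $\lfloor|O_i|/2\rfloor\ge|O_i|/3$ points from each of the $q$ largest split clusters $O_i$ into an empty cluster of its own. The cost does not increase. The old and new clusterings differ in as many points as were moved, so fewer than $2r$ points were moved. Hence the split clusters have total size at most $6ru/q\le24\beta r$. □

**Remark 1.** The cluster of an idle center either is not isolated or has no near points, so it has at most $(1+\beta)Kr$ points. A constant factor approximation can therefore miss the target badly only if the cluster sizes are very unequal.

The next lemma shows that no cheap solution spends two centers on a large cluster.

**Lemma 3.** *Let $o$ be the center of a large cluster, and let $p_0,p_1,p_2\in X$, not necessarily distinct, be within distance $40\rho$ of $o$. Partition $V$ into $P$ and $Q$ so that all points of $Q$ are at distance at least $\Delta/8$ from $o$. Then every set $T$ of at most $k-2$ centers satisfies*
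$$\mathrm{cost}_P(\{p_1,p_2\})+\mathrm{cost}_Q(T\cup\{p_0\})\ge(c-O(1/K))\,OPT.$$

*Proof.* Denote the left side by $\Sigma$. For $v\in Q$ we have $d(v,p_0)\ge\Delta/10$, and hence $d(v,p_1)\le(1+1600/K)\,d(v,p_0)$. So there is a clustering of cost at most $(1+1600/K)\Sigma$ with one cluster for each center of $T$, one for $p_1$ and one for $p_2$.

By Markov's inequality, at least $Kr/2\ge4r$ points lie within distance $2\rho$ of $o$. Fix $4r$ of them. We modify the clustering in two ways: we give all of these points to $p_1$, or we give half to $p_1$ and half to $p_2$. Either change adds at most $4r\cdot42\rho=168\,OPT/K$ to the cost. The two results differ in at least $2r$ points, so one of them costs more than $c\cdot OPT$. □

# 4 The Threshold of Local Search

**Theorem 4.** *The recovery threshold of local search is 3. More precisely:*

*(i) If $0<\delta\le1$ and the instance has the $(3+\delta,\varepsilon)$-property, then every local optimum has misclassification $O(\varepsilon/\delta)$.*

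*(ii) For every $c<3$, there are arbitrarily large instances with $k=3$ and the $(c,1/n)$-property that have a local optimum with misclassification $1/2$.*

*Proof.* For (i), let $K$ be a sufficiently large constant times $1/\delta$, and let $S$ be a local optimum. By Lemma 2, it suffices to derive a contradiction from the assumption that $S$ splits a large cluster $P$.

Let $o$ be the center of $P$, and let $Q=V\setminus P$. The points of $Q$ are at distance at least $\Delta/2$ from $o$. Since $o$ owns two centers, some other optimal center $o_i$ is idle.

Among the centers of $S$ that serve a point of $P$, let $s_1,s_2$ be the two closest to $o$. Both are within distance $\rho$ of $o$. A point of $Q$ served by either of them costs at least $\Delta/4$. As $\mathrm{cost}(S)\le5\,OPT$, there are at most $40r$ such points. Put $\eta=40r\rho=40\,OPT/K$.

For $j=1,2$, let $A_j$ be the set of points of $P$ served by $s_j$, and let $A_3$ be the rest of $P$. For $j=1,2$, define
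$$n_j=|A_j|,\qquad\bar w_j=\frac{w(A_j)}{n_j},\qquad g_j=\frac{w(A_j)-\mathrm{cost}_{A_j}(S)}{n_j}.$$
We choose the indices so that $g=g_1-g_2\ge0$.

First consider replacing $s_j$ by $o$. We send $A_j$ and the points of $Q$ served by $s_j$ to $o$, and we may send $A_3$ there as well. Local optimality gives
$$n_jg_j\ge-\eta,\qquad\mathrm{cost}_{A_2\cup A_3}(S)\le w(A_2\cup A_3)+\eta.\tag{3}$$
For $v\in A_3$, the choice of $s_1$ gives $d(o,s_1)\le w(v)+d(v,S)$, and so $d(v,s_1)\le2w(v)+d(v,S)$. With (3), we obtain
$$\mathrm{cost}_P(\{s_1,s_2\})\le w(A_1\cup A_2)-n_1g_1+3w(A_3)+\eta.\tag{4}$$

Next consider replacing $s_j$ by $o_i$. Averaging the triangle inequality over $A_j$ gives $d(o,s_j)\le2\bar w_j-g_j$. Hence sending $A_1$ to $s_2$, or $A_2$ to $s_1$, increases the cost by at most
$$\ell_1=n_1(2\bar w_2+g)\qquad\text{or}\qquad\ell_2=n_2(2\bar w_1-g),$$
respectively. Both bounds are nonnegative, since the actual increases are. In the swap, we send $O_i$ to $o_i$, and all other points served by $s_j$ to $s_{3-j}$. Local optimality gives
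$$\mathrm{cost}_{O_i}(S)\le w(O_i)+\min\{\ell_1,\ell_2\}+2\eta.$$
By (2), it follows that
$$\mathrm{cost}_Q(O\setminus\{o_i\})\le3w(Q)+2\min\{\ell_1,\ell_2\}+4\eta.\tag{5}$$

**Claim 5.** $2\min\{\ell_1,\ell_2\}\le2w(A_1\cup A_2)+n_1g_1+2\eta$.

The inequality of arithmetic and geometric means gives
$$2\min\{\ell_1,\ell_2\}\le2\sqrt{\ell_1\ell_2}\le n_2(2\bar w_2+g)+n_1(2\bar w_1-g)=2w(A_1\cup A_2)+(n_2-n_1)g.$$
If $n_2\le n_1$, the claim follows from (3). If $n_2>n_1$, then (3) gives $n_1g\le n_1g_1+\eta$, which settles the case $n_2\le2n_1$. If $n_2>2n_1$, then $2\ell_1\le2w(A_2)+2n_1g_1+2\eta$, and we use $n_1g_1\le w(A_1)$. ◇

Adding (4) and (5) and applying the claim, we find
$$\mathrm{cost}_P(\{s_1,s_2\})+\mathrm{cost}_Q(O\setminus\{o_i\})\le3\,OPT+7\eta.$$
Lemma 3, with $T=O\setminus\{o,o_i\}$ and $p_0=o$, now gives $\delta=O(1/K)$. This contradicts the choice of $K$.

For (ii), we use the shortest path metric of the following graph. Sets $B_1$ and $B_2$ have $M\ge2$ vertices each, and every vertex of $B_j$ has edges of length 1 to two vertices $o$ and $s_j$. Vertices $u_1,u_2$ have edges of length $2M$ to a vertex $s$, which has an edge of length $20M$ to $o$. Let $B=B_1\cup B_2$ and $V=B\cup\{u_1,u_2\}$.

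The target is $B,\{u_1\},\{u_2\}$, which costs $2M$. Any other clustering either puts some $u_j$ together with a point of $B$, or puts $u_1$ together with $u_2$ and leaves at most two clusters for $B$. In both cases it costs at least $6M-2$. So the $(c,1/n)$-property holds for $c<3-1/M$.

The set $\{s_1,s_2,s\}$ misclassifies $M+1$ of the $2M+2$ points. We check that it is a local optimum. Replacing $s$ by $u_1$ or $u_2$ leaves the cost unchanged, and replacing it by anything else increases the cost. Replacing $s_j$ by $o$ changes nothing. Replacing $s_j$ by $u_1$ or $u_2$ saves $2M$ and loses $2M$. Replacing $s_j$ by a point of $B$ makes the cost of $B$ at least $3M-2\ge2M$. □

# 5 The Threshold of the JMMSV Algorithm

Let $R=(2+3\sqrt6)/4$. We will use that $R>7/3$ and $8(R-2)(R+1)=9$. Recall that $\sigma n$ points lie in optimal clusters of size less than $200r$.

**Theorem 6.** *The recovery threshold of JMMSV is $R$. More precisely:*

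*(i) If $0<\delta\le1$ and the instance has the $(R+\delta,\varepsilon)$-property, then the expected misclassification is $O((\varepsilon+\sigma)/\delta)$.*

*(ii) For every $c<R$, there are a number $k$ and arbitrarily large instances with $k$ clusters and the $(c,1/n)$-property on which every possible output has misclassification greater than $1/3$.*

The constant comes from the following lemma. Its conditions describe a cluster in which Greedy opens $s_1$ at time $t$, no later than it could have opened $o$, and afterwards also opens $s_2$. We prove the lemma, and part (ii) of the theorem, in Appendix A.

**Lemma 7.** *Let $P\subseteq V$, let $o,s_1,s_2\in X$, and let $t,f,\eta\ge0$ satisfy*
$$\sum_{v\in P}(t-d(v,s_1))^+\ge f\ge\sum_{v\in P}(t-d(v,o))^+,\qquad\sum_{v\in P}(d(v,s_1)-d(v,s_2))^+\ge f-\eta.$$
*Then for some $p\in\{o,s_2\}$,*
$$\mathrm{cost}_P(\{s_1,p\})+2f\le R\,\mathrm{cost}_P(\{o\})+2\eta.$$

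*Proof of Theorem 6(i).* A run that opens exactly $k$ centers is a 2-approximation by (1), and is therefore $\varepsilon$-close to the target. So assume that the rounding step is used. Let $K$ be a sufficiently large constant times $(1+\sigma/\varepsilon)/\delta$. We show that no possible output splits a large cluster. The theorem then follows from Lemma 2, because the expected value of $\beta$ is $O(1)$.

Suppose that some output splits a large cluster with center $o$. Let $P$ be the set of points within distance $\Delta/8$ of $o$, and let $Q=V\setminus P$. All points of $P$ belong to the cluster of $o$.

Since $|S^+|>k$, inequality (1) gives $f^+\le2\,OPT$. A large cluster exists, so $K\le n$ and $f^--f^+\le OPT/K$. In particular, both prices are at most $3\,OPT$.

At any moment the level $x$ is 1-Lipschitz, so each $v\in O_i$ offers at least $x(o_i)-2w(v)$ to $o_i$. By (G1), throughout both runs,
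$$x(o_i)\le\frac{5\,OPT}{|O_i|}\ \text{ for all }i,\qquad\text{and in particular}\qquad x(o)\le5\rho.\tag{6}$$
The same argument applied to the final distances gives $d(o,S^-)\le5\rho$.

**Claim 8.** *There are a set $T$ of at most $k-2$ centers and an element $p_0$ within distance $5\rho$ of $o$ such that $\mathrm{cost}_Q(T\cup\{p_0\})\le2w(Q)+2f^-$.*

We consider ownership with respect to $S^-$. Some optimal center is idle, since $|S^-|<k$, and $o$ is not idle.

Suppose first that two centers are idle. One of them, $o_i$, has $w(O_i)\le w(Q)/2$. By (G1), $\mathrm{cost}_{O_i}(S^-)\le w(O_i)+f^-$. The claim follows from (2), with $T=O\setminus\{o,o_i\}$ and $p_0=o$.

Otherwise, $|S^-|=k-1$ and every center that is not idle owns exactly one center. Let $p_0$ be the center owned by $o$, and let $T=S^-\setminus\{p_0\}$. The centers of $T$ are at distance at least $\Delta/2$ from $o$. By (6), a point $v\in P$ has $\gamma_v\le\Delta/8+5\rho<d(v,T)$. So the centers of $T$ are paid for entirely by $Q$, and
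$$\mathrm{cost}_Q(S^-)+(k-2)f^-\le\sum_{v\in Q}\gamma_v\le(k-1)f^-+2w(Q).$$
The first inequality is (G2). For the second, we apply (G3) to the $k-1$ other optimal clusters, and we use $\gamma_v\le w(v)+5\rho\le2w(v)$ for the points of $Q$ in the cluster of $o$. ◇

Lemma 3 with $p_1=p_2=o$ now gives $(R-O(1/K))\,OPT\le2\,OPT+2f^-$. As $R>7/3$, both prices are at least $OPT/7$.

Next we show that one of the two runs opens two centers within distance $3\rho$ of $o$. The output has two centers within distance $\rho$ of $o$. If they do not come from the same run, then one is some $s\in S^-$ and the other is some $s'\in S^+\setminus N$. The set $N$ contains a center at least as close to $s$ as $s'$ is. That center and $s'$ are the required pair.

Consider this run, and let $f$ be its price. Let $s_1$ be the first center that it opens within distance $\Delta/4$ of $o$, and let $t$ be the time at which this happens. Applying (6) just before the opening gives $t\le5\rho$.

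The points that pay for $s_1$ are within distance $t$ of it, so they belong to the cluster of $o$. Each pays at most $t$, so there are at least $f/t$ of them. One of them thus has $w(v)\le t\cdot OPT/f\le7t$. It follows that $d(o,s_1)\le8t\le40\rho$, and that all points paying for $s_1$ lie in $P$. Hence $\sum_{v\in P}(t-d(v,s_1))^+\ge f$.

Just before $s_1$ opens, every point within distance $t$ of $o$ has level $t$. So (G1) gives $\sum_{v\in P}(t-d(v,o))^+\le f$.

Later, the run opens a center $s_2$ within distance $3\rho$ of $o$. Each point $v$ pays at most $(d(v,s_1)-d(v,s_2))^+\le43\rho$ for it. Suppose that $v\in Q\cap O_i$ pays a positive amount, and that $|O_i|\ge200r$. Then (6) gives
$$\Delta/10\le d(v,s_2)<x(v)\le w(v)+x(o_i)\le w(v)+\Delta/20.$$
At most $40r$ points have $w(v)>\Delta/20$. The points of $Q$ therefore pay at most
$$\eta=43\rho\,(40r+\sigma n)=O\!\left(\frac{1+\sigma/\varepsilon}{K}\right)OPT$$
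for $s_2$. This establishes the last condition of Lemma 7.

Adding the conclusions of Lemma 7 and Claim 8 gives
$$\mathrm{cost}_P(\{s_1,p\})+\mathrm{cost}_Q(T\cup\{p_0\})\le R\cdot OPT+2(f^--f)+2\eta.$$
By Lemma 3, $\delta=O((1+\sigma/\varepsilon)/K)$. This contradicts the choice of $K$. □

# 6 Conclusion and Open Problems

We have determined how strong the $(c,\varepsilon)$-property must be for local search and JMMSV to find the target clustering. The answers, 3 and $(2+3\sqrt6)/4$, lie well below the approximation guarantees of these algorithms, and well above the threshold 1 attained in [4].

We do not know whether the term $\sigma$ can be removed from Theorem 6(i). It accounts for the possibility that many small clusters jointly pay for a second center inside a large one.

Our lower bound for local search concerns the worst local optimum. The experiments in [14] use random starting points and restarts, and that version might have a smaller threshold. The exact thresholds of the Jain–Vazirani algorithm, of multi-swap local search, and of the corresponding algorithms for $k$-means also remain to be found.

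# A Proofs

## A.1 Proof of Lemma 7

For a point of $P$, let $w,a,e$ denote its distances to $o,s_1,s_2$. If $d(o,s_1)=0$, then $\min\{a,e\}+2(a-e)^+\le2w$, and summing over $P$ proves the lemma with $p=s_2$. Otherwise, we scale so that $d(o,s_1)=1$. With $L=d(s_1,s_2)$, we have $w\ge|a-1|$ and $e\ge|a-L|$.

*Case 1: $t<3/4$.* We claim that $\min\{w,a\}+2(t-a)^+\le2w$. This is clear if $a\ge t$. If $a<t$ and $a\le1/2$, the left side is at most $3/2-a\le2(1-a)$. If $1/2<a<t$, then $2(t-a)\le1-a\le w$. Summing over $P$ proves the lemma with $p=o$.

For $t\ge3/4$ we take $p=s_2$. It suffices to find $\kappa\in[0,1]$ and $y\in[0,R]$ such that every point satisfies
$$\min\{a,e\}+(2-\kappa)(a-e)^++(y+\kappa)(t-a)^+-y(t-w)^+-Rw\le0.\tag{7}$$
Indeed, summing (7) and using the three hypotheses gives
$$\mathrm{cost}_P(\{s_1,s_2\})+(2-\kappa)(f-\eta)+\kappa f\le R\,\mathrm{cost}_P(\{o\}).$$

Since $\min\{a,e\}=a-(a-e)^+$, the left side of (7) is nonincreasing in both $w$ and $e$. We replace $L$ by $\min\{L,1+t\}$, after which $e\ge|\min\{a,1+t\}-L|$. We substitute this bound for $e$, and $|a-1|$ for $w$. The result is a function $\Phi(a)$, whose slope for $a\ge1+t$ is at most $2-R<0$. On $[0,1+t]$ it equals
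$$\Phi(a)=a+(1-\kappa)(a-|a-L|)^++(y+\kappa)(t-a)^+-y(t-|a-1|)^+-R|a-1|.$$
This function is convex between consecutive elements of $\{0,(1-t)^+,1,L,1+t\}$. So we only need $\Phi\le0$ at these values, and $L$ can be omitted when $\kappa=1$.

*Case 2: $3/4\le t\le1$.* Take $\kappa=1$ and $y=1/t$. Then
$$\Phi(0)=t+1-R,\quad\Phi(1-t)=t+2-\tfrac1t-Rt,\quad\Phi(1)=0,\quad\Phi(1+t)=1+t-Rt.$$
All four values are nonpositive, because $2-1/t\le t$ and $R>7/3$.

*Case 3: $t>1$.* Put $m=(R-1)t-1>0$. Take $\kappa=1-m/L$ if $L>m$, and $\kappa=0$ otherwise. Take $y=R-\kappa t$. We first show that
$$\kappa t\le1\qquad\text{and}\qquad\kappa(2t-1)\le R-1.\tag{8}$$
If $\kappa>0$, then $L\le1+t$ gives $\kappa\le(2-(R-2)t)/(1+t)$. With this bound, the two inequalities reduce to
$$(R-2)t^2-t+1\ge0\qquad\text{and}\qquad2(R-2)t^2-3t+R+1\ge0.$$
The first quadratic has negative discriminant. The second has discriminant $9-8(R-2)(R+1)=0$. This proves (8), and shows that $y\in[0,R]$.

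We also have
$$2\kappa(t-z)\le R-2\qquad\text{whenever }\max\{1,L\}\le z\le t.\tag{9}$$
Indeed, if $\kappa>0$, then $\kappa\le1-m/z\le z-m$ and $0<t-m=1-(R-2)t<2/3$. Hence $2\kappa(t-z)\le(t-m)^2/2<2/9$.

We can now check the four values. First, $\Phi(0)=0$ and $\Phi(1+t)=(1-\kappa)L-m\le0$. Next,
$$\Phi(L)=\begin{cases}L\,\bigl(2\kappa(t-1)-(R-2)\bigr)&\text{if }L\le1,\\2\kappa(t-L)-(R-2)L&\text{if }1\le L\le t,\\\Phi(1+t)-(1+t-L)(1-\kappa t)&\text{if }L\ge t,\end{cases}$$
which is nonpositive by (8) and (9). Finally,
$$\Phi(1)=1+(1-\kappa)(1-|1-L|)^++\kappa(2t-1)-R.$$
If $L\ge2$, this is nonpositive by (8). If $L\le1$ or $\kappa=0$, it is at most $2\kappa(t-1)-(R-2)\le0$. In the remaining range $\max\{1,m\}<L<2$, it equals $3-m-R+(1-m/L)(2t-3)$. This expression is monotone in $L$, and we have just checked both endpoints of the range. □

## A.2 Proof of Theorem 6(ii)

Choose a rational $\tau>4$, an integer $h\ge3$, and a large integer $M$. Put
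$$k=h+1,\qquad\omega=\frac{\tau-1}{\tau+2}>\frac12,\qquad F=(\tau-1)M,\qquad\ell=\Bigl(1-\frac1h\Bigr)(F-2),$$
where $M$ is such that $\omega M$ is an integer. We use the shortest path metric of a graph with two parts.

- The *main part* has a set $A$ of $M$ points. Each has an edge of length 1 to a vertex $s_1$, and an edge of length $1+1/M$ to a vertex $o$. A set $B$ of $\omega M$ coincident points lies at a location $s_2$, which is joined to $o$ by an edge of length $\tau$.
- The *star* has $h$ leaves, each joined to a hub $s$ by an edge of length $\ell$.

An edge of length $\Lambda=10kF$ joins $s$ to $o$. The set $V$ consists of $A$, $B$ and the leaves. The target has one cluster $A\cup B$ and one cluster for each leaf.

We first verify the $(c,1/n)$-property. The target costs at most
$$b=\mathrm{cost}_{A\cup B}(\{o\})=\frac{\tau^2+2}{\tau+2}\,M+1,$$
and $b<F$ for large $M$, because $\tau>4$. A clustering with a cluster that meets both parts costs at least $\Lambda$. Every remaining clustering other than the target puts two leaves together, and so costs at least $2\ell+M-k$. Letting $M\to\infty$ and then $h\to\infty$, we get
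$$\frac{2\ell+M-k}{b}\longrightarrow\frac{(2\tau-1)(\tau+2)}{\tau^2+2}.$$
At $\tau=2+\sqrt6$ this limit equals $R$. So for any $c<R$ we can fix $\tau$ and $h$ such that the property holds for all large $M$.

We now follow Greedy at every price. If $f>\Lambda$, then (1) with $S'=\{o,s\}$ shows that at most two centers open. If $f\le\Lambda$, the two parts evolve independently, because (G1) with $z=v$ gives $x(v)\le f$ for every $v\in V$.

In the star, the critical price is $\ell h/(h-1)=F-2$. Below it, all leaves open at time $f$, and the hub does not open. Above it, the hub opens at time $\ell+f/h$, and no leaf opens. At the critical price, one of these two outcomes occurs.

In the main part, there are three ranges.

- If $f<F/2$, at least two centers open. A single center would violate (G1): if it is at $s_2$, then $A$ offers at least $\tau M>f$ to $s_1$, and otherwise $B$ offers at least $\tau\omega M>f$ to $s_2$.
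- If $F/2\le f<F$, exactly $s_1$ and $s_2$ open. The offers to $s_1$ reach $f$ at time $1+f/M$, which lies between 2 and $\tau$. At that time the offers to $o$, to a point of $A$, and to $s_2$ are $f-1$, $f-M+2$ and $\omega(M+f)$. All three are less than $f$, so $s_1$ opens first. Then $B$ pays for $s_2$ at time $f/(\omega M)<\tau+2$, before it reaches $s_1$.
- If $f\ge F$, at most two centers open, by (1) applied to the main part and $b<F$.

So more than $k$ centers open when the leaves open, and at most $3<k$ open otherwise. The bisection therefore ends with $f^+\le F-2\le f^-$. Since $d_{\min}=1$, both prices lie in $[F/2,F)$. Both $S^+$ and $S^-$ then have centers at $s_1$ and $s_2$, and so does $N$.

Every possible output thus separates $A$ from $B$. It misclassifies at least $\omega M$ of the $(1+\omega)M+h$ points, which is more than a third of them when $M$ is large. □
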